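\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sn}[1]{[\![#1]\!]}

\title{Nonparametric hazard rate estimation in the two-phase model under periodic inspection: identifiability and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the two-phase model of aging when the change of phase is detected only at periodic inspections, so that the duration of neither phase is ever observed. Deaths are recorded exactly and both hazard rates are unknown. We give a necessary and sufficient condition for identifiability. As soon as the study lasts three periods, it holds generically and for every Gompertz transition rate, but it fails if the transition rate is constant. Under a generic condition, we then prove that each hazard rate, of regularity $\beta>1$, can be estimated adaptively from $m$ individuals with a MISE of order $m^{-2\beta/(2\beta+3)}$. This is optimal even if the other hazard rate is known. We also find the minimax rate for the initial death rate, which can be faster than inside the support, and the dependence of the minimax risk on the time between inspections. These results assume that the death rate is positive at the transition. When it is flat there, we show that no polynomial rate is possible.
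\end{abstract}

\section{Introduction}

Many lifetimes consist of two successive phases. Health is followed by illness or, in the model of aging of Tricoire and Rera \cite{TR}, a normal phase is followed by a senescent phase which ends in death. Such a model is described by two hazard rates: the transition rate $k_S$, a function of age, and the death rate $k_D$, a function of the time spent in the second phase. The value $k_D(0)$ is of particular interest, since it measures how dangerous the transition itself is.

When the time spent in the second phase is observed, $k_D$ can be estimated by smoothing. Breuil and Kaaka\"i \cite{BK} do so with associated kernels, which are suited to hazard rates that do not vanish at $0$. They obtain a mean integrated square error (MISE) of order $m^{-2\beta/(2\beta+1)}$ and oracle inequalities for a bandwidth choice in the style of \cite{GL}. In the drosophila data of \cite{TR}, they find a sharp peak of $k_D$ at $0$. Their analysis takes the durations as exact. However, a change of phase is only seen when the individual is examined. The origin of the clock of $k_D$ is then known up to one inspection period, and its position in that period is governed by the unknown $k_S$. It is not clear that any feature of $k_D$ narrower than the period, such as the height of the initial peak, can be recovered at all.

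Data of this kind are called doubly censored. They have been analyzed by maximum likelihood in discrete time \cite{DL,GoL} and by penalized likelihood \cite{JC}. Rates of convergence are available when the law of the transition time inside its interval is known, usually uniform. A twice differentiable density is then estimated at the rate $m^{-2/7}$ \cite{GJ,G21}. In the literature on incubation times, such an assumption is made in order to secure identifiability, see \cite[Section 1]{G23}.

Without it, one faces a deconvolution problem in which both factors are unknown. In signal processing, it is classical that several finite filters with a common input are identified if their transfer functions have no common zero \cite{XLTK}. Gassiat, Le Corff and Leh\'ericy \cite{GLL} prove identifiability up to translation for multivariate deconvolution with unknown noise, under a condition of the same nature. They need uncensored observations and a signal with tails lighter than Gaussian, and their minimax rates are logarithmic. To our knowledge, no minimax rate is known for the two-phase model with both hazard rates unknown and a fixed inspection schedule.

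In this paper, we first characterize identifiability in that model. The inspections cut the density of the transition time into pieces, each of which is convolved with the same unknown density. The hazard rates are identifiable if and only if the Laplace transforms of these pieces have no common zero. Among log-concave transition densities, only the exponential shape is excluded: it is aging in the first phase which makes both hazard rates identifiable.

We then determine the minimax rates. However long the period is, the inspections cost exactly one derivative. Each hazard rate is estimated adaptively at the rate given by its own regularity, as if the other were known. For $k_D(0)$, the rate has three regimes and depends on both regularities. Finally, if the period $\Delta$ is allowed to vary with $m$, the minimax MISE for $k_D$ is of order
\[
m^{-\frac{2\beta}{2\beta+1}}+\min\Big\{\Delta,\ (\Delta/m)^{\frac1{2\beta+3}}\Big\}^{2\beta},
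\]
which reduces to the rate of \cite{BK} as $\Delta\to0$. All of this relies on $k_D(0)>0$, the very feature which causes the boundary bias addressed in \cite{BK}.

The model and the assumptions are presented in Section \ref{sec:set}, and identifiability in Section \ref{sec:id}. Section \ref{sec:conv} contains the minimax rates and the stability inequality on which they rest. An oracle inequality is proved in Section \ref{sec:adapt}. The lower bounds are proved in the Appendix.

\section{Settings}\label{sec:set}

\subsection{The two-phase model with inspections}

Let $T$ be the age at transition and $D$ the time spent in the second phase. They are independent, with hazard rates $k_S,k_D$ and densities $f,g$. We take the inspection period as unit of time. Inspections occur at times $1,\dots,J$, and the study ends at time $J\ge2$. We observe $m$ i.i.d.\ copies of
\[
I=\min(\lfloor T\rfloor,J),\qquad Y=\min(T+D,J).
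\]
Thus $I$ is the last time at which the individual is seen in the first phase. We write $\theta=(k_S,k_D)$ for the pair of hazard rates on $[0,J]$, $P_\theta$ for the law of $(I,Y)$ and $\Pm$ for the empirical law.

All functions are extended by $0$ on $(-\infty,0)$. For $0\le j\le J-1$, set
\[
f_j(x)=f(j+x)\one_{[0,1)}(x),\qquad p_j=\int f_j,\qquad h_j=f_j*g\quad\text{on }[0,J-j].
\]
On $\{I=j,\,Y<J\}$, the variable $Y-j$ has sub-density $h_j$. Knowing $P_\theta$ is therefore the same as knowing $(p_j,h_j)_{j<J}$. We write $\Lap\phi(z)=\int_0^1e^{-zx}\phi(x)\dd x$ for $z\in\mathbb C$.

\paragraph{Assumptions} The first assumption includes $k_D(0)>0$.

\begin{assumption}\label{A1}
$k_S$ and $k_D$ are positive and continuously differentiable on $[0,J]$.
\end{assumption}

The others express that the inspection intervals are not all alike. Assumption \ref{A2} governs identifiability, \ref{A3} is added for the rates, and \ref{A4} replaces both when inspections are frequent.

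\begin{assumption}\label{A2}
The functions $\Lap f_0,\dots,\Lap f_{J-2}$ have no common zero in $\mathbb C$.
\end{assumption}
\begin{assumption}\label{A3}
The ratios $f(j+1)/f(j)$, $0\le j\le J-2$, are not all equal.
\end{assumption}
\begin{assumption}\label{A4}
$J\ge3$ and $c_0\ne c_1$, where $c_j=(f(j)-f(j+1))/p_j$.
\end{assumption}

The next proposition is proved in Appendix \ref{app:ass}.

\begin{prop}\label{prop:ass}
Let $J\ge3$. The pairs verifying \ref{A2} and \ref{A3} form an open and dense subset, for the $C^1$ norm, of those verifying \ref{A1}. Under \ref{A1}, both assumptions hold if $\log f$ is concave or convex, and not affine, on some $[j,j+2]\subset[0,J-1]$ with $j$ an integer. If $j=0$, then \ref{A4} holds as well.
\end{prop}

This covers the Gompertz rates $k_S(t)=ae^{ct}$ and the affine rates $k_S(t)=a+ct$, with $a,c>0$.

\paragraph{Notation} We write $\|\cdot\|_p$ for the norm of $L^p[0,J]$. The H\"older norm $\|\phi\|_{(s)}$ is the sum of the sup norms of the derivatives of order at most $l=\lceil s\rceil-1$ and of the H\"older constant of exponent $s-l$ of $\phi^{(l)}$. Throughout, $\Theta$ is a compact subset of $C^1[0,J]^2$ whose elements verify \ref{A1}, and for $\alpha,\beta>1$,
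\[
\Theta(\alpha,\beta,L)=\{\theta\in\Theta:\ \|k_S\|_{(\alpha)}\le L,\ \|k_D\|_{(\beta)}\le L\}.
\]
We call this class \emph{full} if it contains a ball for the norm $\|k_S\|_{(\alpha)}+\|k_D\|_{(\beta)}$ centered at a $C^\infty$ pair. This is only needed for lower bounds. The constants $c,C$ may depend on the class and on the kernels below, but never on $m$, on the bandwidth or on the period $\Delta$ of Section \ref{sec:freq}.

For example, let $J\ge3$, $1<s\le\min(\alpha,\beta)$ and $L_0>0$. Take all pairs of functions bounded below by $1/L_0$, with norms $\|\cdot\|_{(s)}$ at most $L_0$, such that $\log f(t)+t^2/L_0$ is concave on $[0,2]$. This set is compact and verifies \ref{A1} to \ref{A4}. So does a small closed $\|\cdot\|_{(s)}$-ball around a smooth pair verifying these assumptions, and it gives a full class for large $L$.

Given a second pair $\tilde\theta$, we set
\[
u=\tilde f-f,\qquad v=\tilde g-g,\qquad u_j=\tilde f_j-f_j,\qquad d_j=\tilde h_j-h_j.
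\]
The formulas $g=k_De^{-\int_0^\cdot k_D}$ and $k_D=g/(1-\int_0^\cdot g)$ show that, for bounded hazard rates,
\begin{equation}\label{eq:haz}
|\tilde k_D(t)-k_D(t)|\le C\Big(|v(t)|+\int_0^t|v|\Big),
\end{equation}
and that the same holds with $v$ and $\tilde k_D-k_D$ exchanged. Both maps are also Lipschitz for the H\"older norms, as long as the hazard rates stay in a H\"older ball. The same is true of $f$ and $k_S$, so we can work with densities.

\subsection{Convolutions and kernels}

Let $\V$ be the set of measures $\sum_{i=0}^Ja_i\delta_i+\rho$ on $[0,J]$, where $\rho$ is a bounded function. With the norm $\sum|a_i|+J\|\rho\|_\infty$ and convolution restricted to $[0,J]$, it is a commutative Banach algebra. An element is invertible as soon as $a_0\neq0$. Indeed, $\delta_1$ is nilpotent and $\|\rho^{*n}\|_\infty\le\|\rho\|_\infty^nJ^{n-1}/(n-1)!$, so the Neumann series converges. Under \ref{A1}, this applies to the distributional derivatives
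\[
\mu_j=\partial f_j=f(j)\delta_0-f(j+1)\delta_1+f'(j+\cdot)\one_{[0,1)},\qquad\nu=\partial g=g(0)\delta_0+g'.
\]
These measures and their inverses depend continuously on $\theta$. They stay in a compact subset of $\V$ when $\theta\in\Theta$.

Fix an integer $r\ge\max(\alpha,\beta)$ and functions $K_0,\dots,K_{r-1}\in C_c^\infty(0,1/2)$ such that $\int K_l(y)(1-y)^i\dd y=\one_{\{i=l\}}$ for $0\le i<r$. A bandwidth $b$ is always the inverse of an integer. We set $K_{l,b}=b^{-1}K_l(\cdot/b)$, and $t^+$ denotes the smallest multiple of $b$ strictly larger than $t$. For $t\in[0,J)$, define
\[
\Pi_b\phi(t)=\sum_{l=0}^{r-1}(K_{l,b}*\phi)(t^+)\Big(\frac{t-t^++b}{b}\Big)^l.
\]
As for associated kernels, the shape of the weight depends on the point $t$. Here it is signed, and never crosses an inspection time. The operator $\Pi_b$ acts separately on each interval $[ib,(i+1)b)$, where it is a projection onto the polynomials of degree less than $r$. It is bounded on every $L^p$ uniformly in $b$, commutes with shifts by multiples of $b$, and verifies $\|\phi-\Pi_b\phi\|_\infty\le Cb^s\|\phi\|_{(s)}$ for $s\le r$.

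\begin{lemma}\label{lem:app}
For every compact $\mathcal K\subset\V$, there exist $C$ and $\varepsilon_b\to0$ (as $b\to0$) such that, for $\lambda\in\mathcal K$ and $p\in\{1,2\}$,
\[
\|(1-\Pi_b)(\lambda*\phi)\|_p\le C\|\phi-\Pi_b\phi\|_p+\varepsilon_b\|\phi\|_p.
\]
\end{lemma}
\begin{proof}
The atoms of $\lambda$ commute with $\Pi_b$ and give the first term. For $\epsilon>0$, the density $\rho$ of $\lambda$ is within $\epsilon$ in $L^1$ of one of finitely many $\rho_0\in C^\infty_c(0,J)$. The function $\rho_0*\phi$ is Lipschitz with constant $C_\epsilon\|\phi\|_p$. Hence $\rho$ contributes at most $(C\epsilon+C_\epsilon b)\|\phi\|_p$.
\end{proof}

\section{Identifiability}\label{sec:id}

\begin{thm}[Identifiability]\label{thm:id}
Let $\theta$ verify \ref{A1}.
\begin{enumerate}
\item[(i)] If \ref{A2} holds, every pair $\tilde\theta$ of integrable hazard rates with $P_{\tilde\theta}=P_\theta$ is equal to $\theta$ almost everywhere on $[0,J]$.
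\item[(ii)] If \ref{A2} fails, there are pairs $\tilde\theta$ verifying \ref{A1}, arbitrarily close to $\theta$ in $C^1$, such that $P_{\tilde\theta}=P_\theta$, $\tilde k_S\ne k_S$ and $\tilde k_D\ne k_D$.
\end{enumerate}
Assumption \ref{A2} always fails if $J=2$. It also fails if $k_S$ is constant, and one can then take $\tilde k_D(0)\ne k_D(0)$.
\end{thm}

The proof of (i) uses the cross-relation of \cite{XLTK}, together with the following lemma.

\begin{lemma}\label{lem:ker}
Assume \ref{A1}, and let $\phi_1,\dots,\phi_q\in L^1[0,1]$, $q\ge0$, be such that $\Lap f_0,\Lap\phi_1,\dots,\Lap\phi_q$ have no common zero. If $a_0,\dots,a_q\in L^1[0,1]$ verify $f_0*a_j=\phi_j*a_0$ on $[0,2]$ for $1\le j\le q$, then $a_0=cf_0$ and $a_j=c\phi_j$ for some constant $c$.
\end{lemma}
\begin{proof}
We have $\Lap f_0\,\Lap a_j=\Lap\phi_j\,\Lap a_0$, so $R=\Lap a_0/\Lap f_0$ has no pole. Let $M(z)=\max(1,|e^{-z}|)$. For $\phi\in L^1[0,1]$, integration by parts and density give $\Lap\phi(z)=o(M(z))$ as $|z|\to\infty$. In particular,
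\begin{equation}\label{eq:asym}
z\Lap f_j(z)=f(j)-f(j+1)e^{-z}+o(M(z)).
\end{equation}
Consider the square $|\Re z|,|\Im z|\le(2n+1)\pi$. On its horizontal sides $e^{-z}<0$, and on its vertical sides one of the two main terms dominates. Thus $|z\Lap f_0(z)|\ge cM(z)$ and $R(z)=o(|z|)$ on its boundary as $n\to\infty$. By Cauchy's formula, $R$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
\textbf{Part (i)} For any two pairs, expanding both sides gives
\begin{equation}\label{eq:cross}
g*(f_0*\tilde f_j-f_j*\tilde f_0)=\tilde f_0*d_j-\tilde f_j*d_0\quad\text{on }[0,J-j].
\end{equation}
Here the right-hand side is zero. Differentiating and applying $\nu^{-1}$ yields $f_0*\tilde f_j=f_j*\tilde f_0$ on $[0,J-j]$. This interval contains $[0,2]$ when $j\le J-2$. By Lemma \ref{lem:ker} and $\tilde p_0=p_0$, we get $\tilde f_0=f_0$. Then $f_0*u_j=0$ on $[0,1]$ for all $j<J$, and $f_0*v=0$ on $[0,J]$. Since $\mu_0$ is invertible, $u=v=0$.

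\textbf{Part (ii)} Let $z$ be a common zero. It is not real, since $f>0$. Choose a complex $a\ne0$ with $\Re(ae^z\Lap f_{J-1}(z))=0$, and set
\[
w(x)=\Re(ae^{zx})\one_{\{x\ge0\}},\qquad\lambda=\delta_0+\epsilon\,\partial w,\qquad\tilde f=f*\lambda,\qquad\tilde g=g*\lambda^{-1}.
\]
Both $\lambda$ and $\lambda^{-1}$ consist of an atom at $0$ and a continuous density. Hence $\tilde f$ and $\tilde g$ tend to $f$ and $g$ in $C^1$ as $\epsilon\to0$, and define a pair verifying \ref{A1}. They differ from $f$ and $g$, because $\lambda\neq\delta_0$ and $\partial f,\partial g$ are invertible.

For $x\ge1$, we have $(f_j*w)(x)=\Re(ae^{zx}\Lap f_j(z))$. This vanishes on $[1,J-j]$ for every $j<J$. So, on $[0,J-j]$, the function $f_j*\lambda=f_j+\epsilon(f_j*w)'$ is supported in $[0,1]$ and has integral $p_j$. As $\tilde f=\sum_j\delta_j*f_j*\lambda$, this function is $\tilde f_j$. Therefore $\tilde p_j=p_j$ and $\tilde h_j=f_j*\lambda*g*\lambda^{-1}=h_j$.

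Finally, $\Lap f_0$ has a zero, for otherwise Lemma \ref{lem:ker} with $q=0$ would make every $a_0$ proportional to $f_0$. This settles $J=2$. If $k_S$ is constant, all the $\Lap f_j$ vanish at $z=-k_S+2i\pi$. We may then take $a=1$, which gives $\tilde k_D(0)=k_D(0)/(1+\epsilon)$.
\end{proof}

\section{Convergence results}\label{sec:conv}

In this section, the infima are over all estimators and the suprema over $\Theta(\alpha,\beta,L)$. The class is assumed to be full, although the upper bounds do not require it.

\subsection{Minimax rates for a fixed inspection period}\label{sec:fixed}

\begin{thm}[MISE and uniform risk]\label{thm:mise}
Suppose that \ref{A2} and \ref{A3} hold on $\Theta$. Then, as $m\to\infty$,
\[
\inf\sup\E\|\hat k_S-k_S\|_2^2\asymp m^{-\frac{2\alpha}{2\alpha+3}},\qquad\inf\sup\E\|\hat k_D-k_D\|_2^2\asymp m^{-\frac{2\beta}{2\beta+3}}.
\]
The same holds for $\|\cdot\|_\infty$, with $m$ replaced by $m/\log m$. The upper bounds are attained by estimators which depend neither on $\alpha,\beta\in(1,r]$ nor on $L$. Each lower bound holds even if the other hazard rate is known.
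\end{thm}

For $\beta=2$, the error is of order $m^{-2/7}$. This is the rate obtained in \cite{GJ,G21} when the transition time is known to be uniform in its interval.

\begin{thm}[Pointwise risk and initial death rate]\label{thm:point}
Suppose that \ref{A2} and \ref{A3} hold on $\Theta$. For fixed $t\in(0,J)$, we have $\inf\sup\E(\hat k_D(t)-k_D(t))^2\asymp m^{-2\beta/(2\beta+3)}$. At the origin,
\[
\inf\sup\E(\hat k_D(0)-k_D(0))^2\asymp
\begin{cases}
m^{-2\beta/(2\beta+3)}&\text{if }\alpha\le\beta,\\
m^{-2\alpha/(2\alpha+3)}&\text{if }\beta\le\alpha\le3\beta/2,\\
m^{-2\beta/(2\beta+2)}&\text{if }\alpha\ge3\beta/2.
\end{cases}
\]
\end{thm}

The boundary is thus never harder than the interior, and it is strictly easier when $k_S$ is smoother than $k_D$. The next result shows that the positivity of $k_D(0)$ cannot be dropped. It applies for instance to lognormal durations.

\begin{prop}\label{prop:flat}
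Let $\theta^0$ be a $C^\infty$ pair such that $k_S^0>0$, $k_D^0\not\equiv0$, and $k_D^0$ vanishes at $0$ with all its derivatives. Let $\mathcal U$ be any neighborhood of $\theta^0$ among pairs of hazard rates, for the norm $\|k_S\|_{(\alpha)}+\|k_D\|_{(\beta)}$. Then, for every $\gamma>0$,
\[
m^\gamma\inf_{\hat k_D}\sup_{\theta\in\mathcal U}\E\|\hat k_D-k_D\|_2^2\xrightarrow[m\to\infty]{}\infty.
\]
\end{prop}

\subsection{Dependence on the inspection period}\label{sec:freq}

We now keep the horizon $J$ and inspect at all multiples of $\Delta=1/n$, so that $I=\min(\Delta\lfloor T/\Delta\rfloor,J)$. The numbers $p_j$ and $c_j$ keep their meaning.

\begin{thm}[Frequent inspections]\label{thm:freq}
Suppose that \ref{A4} holds on $\Theta$. There exist $m_0$ and $n_0$ such that, uniformly in $m\ge m_0$ and $n\ge n_0$,
\[
\inf\sup\E\int_0^{J-2}(\hat k_D-k_D)^2\asymp m^{-\frac{2\beta}{2\beta+1}}+\min\Big\{\Delta,\ (\Delta/m)^{\frac1{2\beta+3}}\Big\}^{2\beta}.
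\]
\end{thm}

Take $\beta=2$. The rate $m^{-4/5}$ of exactly observed durations is preserved if and only if $\Delta=O(m^{-1/5})$. For $\Delta$ between $m^{-1/5}$ and $m^{-1/6}$, the risk is of order $\Delta^4$ whatever the sample size. Beyond that, it is of order $(\Delta/m)^{4/7}$, and details finer than the period become visible.

\subsection{Proofs of Section \ref{sec:fixed}}

The lower bounds and Proposition \ref{prop:flat} are proved in the Appendix. The upper bounds come from a stability inequality, Proposition \ref{prop:stab}, which bounds the error on one density without any approximation error on the other. We deduce Theorem \ref{thm:point} from it here, and Theorem \ref{thm:mise} in Section \ref{sec:adapt}.

We start with a quantitative form of Lemma \ref{lem:ker}. The operator $\mathcal S$ in its proof is a continuous analogue of the Sylvester matrix, of the type studied in \cite{GKL}.

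\begin{lemma}\label{lem:syl}
Suppose that \ref{A2} and \ref{A3} hold on $\Theta$. For all $\theta\in\Theta$, $a_0,\dots,a_{J-2}\in L^1[0,1]$ and $w\in L^1[0,2]$,
\begin{align}
\|a_0\|_1&\le C\Big(\sum_{j=1}^{J-2}\|\mu_0*a_j-\mu_j*a_0\|_{L^1[0,2]}+\Big|\int a_0\Big|\Big),\label{eq:S}\\
\inf_{c\in\R}\|w-c\|_{L^1[0,2]}&\le C\sum_{j=0}^{J-2}\|\mu_j*w\|_{L^1[1,2]}.\label{eq:T}
\end{align}
\end{lemma}
\begin{proof}
Each $\mu_j$ has total mass zero, so it suffices to prove \eqref{eq:T} for $w$ of mean zero. Both inequalities then persist, with $2C$ in place of $C$, when the $\mu_j$ are slightly perturbed in total variation. For \eqref{eq:S}, this uses that $\|a_j\|_1$ is also bounded by the right-hand side, since $\mu_0$ is invertible. By compactness, we may therefore fix $\theta$.

Choose real numbers $\omega_j$ such that $f_*=\sum_{j=1}^{J-2}\omega_jf_j$ verifies $f(0)f_*(1^-)\ne f(1)f_*(0)$ and $\Lap f_*$ vanishes at no zero of $\Lap f_0$. By \ref{A3} and \ref{A2}, this excludes only countably many proper subspaces of $\R^{J-2}$. Let $\mu_*=\partial f_*$ and, for $p\in\{1,\infty\}$,
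\[
\mathcal S:L^p[0,1]^2\to L^p[0,2],\qquad\mathcal S(a,a_*)=\mu_0*a_*-\mu_**a.
\]
Identify $L^p[0,2]$ with $L^p[0,1]^2$. The atoms of $\mu_0$ and $\mu_*$ act as a constant invertible $2\times2$ matrix, and their densities as a compact operator. Hence $\mathcal S$ is Fredholm of index $0$. By Lemma \ref{lem:ker}, its kernel is spanned by $(f_0,f_*)$.

For $p=1$, the map $(a,a_*)\mapsto(\mathcal S(a,a_*),\int a)$ is thus injective with closed range, and so is bounded below. Taking $a=a_0$ and $a_*=\sum\omega_ja_j$ gives \eqref{eq:S}.

For $p=\infty$, the range of $\mathcal S$ has codimension one and consists of functions of mean zero. So every bounded $\phi$ of mean zero equals $\mathcal S(a,a_*)$ with $\|a\|_\infty+\|a_*\|_\infty\le C\|\phi\|_\infty$. Then
\[
\int_0^2\phi(y)w(2-y)\dd y=\int_0^1\big[a_*(y)(\mu_0*w)(2-y)-a(y)(\mu_**w)(2-y)\big]\dd y.
\]
Taking the supremum over such $\phi$ with $\|\phi\|_\infty\le1$ gives \eqref{eq:T}.
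\end{proof}

We now define the contrast. Let $\ell_b$ be the sum of the Lebesgue measure on $[0,J]$ and of $b\sum_{i=0}^{J/b}\delta_{ib}$. For a signed measure $Q$ on the space of observations, set
\begin{align*}
\eta_b(x)&=\sum_{j=0}^{J-1}\one_{[0,J-j]}(x)\sum_{l=0}^{r-1}\Big|\int K_{l,b}'(j+x-y)\,Q(\{j\}\times\mathrm dy)\Big|,\\
\Gamma_b(Q)(t)&=|Q(I=0)|+\int\eta_b\dd\ell_b+\sum_{i\in\Z}\eta_b(t^++i).
\end{align*}
This is a seminorm in $Q$. As a function of $t$, it is $1$-periodic and verifies $\|\Gamma_b(Q)\|_1\le2J\,\Gamma_b(Q)(t)$ for every $t$.

\begin{prop}[Stability]\label{prop:stab}
Suppose that \ref{A2} and \ref{A3} hold on $\Theta$. There exists $b_0>0$ such that, for all $\theta,\tilde\theta\in\Theta$, $b\le b_0$ and $t\in[0,J)$, and for both $\phi=\tilde f-f$ and $\phi=\tilde g-g$,
\[
\|\phi\|_1+|\Pi_b\phi(t)|\le C\big(\Gamma_b(P_{\tilde\theta}-P_\theta)(t)+\|\phi-\Pi_b\phi\|_1\big).
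\]
\end{prop}
\begin{proof}
Write $\Gamma=\Gamma_b(P_{\tilde\theta}-P_\theta)$ and $B(\phi)=\Gamma(t)+\|\phi-\Pi_b\phi\|_1+\varepsilon_b\|\phi\|_1$, with $\varepsilon_b$ from Lemma \ref{lem:app}. It suffices to prove
\begin{equation}\label{eq:goal}
\|\phi\|_1\le CB(\phi)\qquad\text{and}\qquad|\Pi_b\phi(t)|\le C(\Gamma(t)+\|\phi\|_1),
\end{equation}
since the term $\varepsilon_b\|\phi\|_1$ can be absorbed for small $b$.

\textbf{Step 1} The function $d_j$ is Lipschitz and vanishes at $0$, so the integral in $\eta_b(x)$ equals $(K_{l,b}*d_j')(x)$. Let $e=\lambda*d_j'$, with $\lambda$ in a bounded subset of $\V$. Then $K_{l,b}*e=\lambda*(K_{l,b}*d_j')$ is bounded at $x\le J-j$ by $C(\sum_i\eta_b(x-i)+\|\eta_b\|_1)$. Hence
\begin{equation}\label{eq:data}
|\Pi_be|\le C\Gamma\ \text{ on }[0,J-j),\qquad\int_0^{J-j}\big(|\Pi_be|+|K_{0,b}*e|\big)\le C\Gamma(t).
\end{equation}

\textbf{Step 2} We bound $\|v\|_1$. Let $w=\nu^{-1}*v$. Differentiating the exact identity $d_j=u_j*g+\tilde f_j*v$ gives
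\begin{equation}\label{eq:key}
e_j:=\nu^{-1}*d_j'=u_j+\tilde\mu_j*w\quad\text{on }[0,J-j].
\end{equation}
The unknown $u_j$ vanishes beyond $1$. On $[1,J-j]$ we therefore have $e_j=\tilde\mu_j*\nu^{-1}*v$. We bound $\Pi_be_j$ by \eqref{eq:data} and $e_j-\Pi_be_j$ by Lemma \ref{lem:app}, and obtain
\begin{equation}\label{eq:late}
\|\tilde\mu_j*w\|_{L^1[1,J-j]}\le CB(v),\qquad0\le j\le J-2.
\end{equation}
By \eqref{eq:T} applied to $\tilde\theta$, there is a constant $\bar w$ with $\|w-\bar w\|_{L^1[0,2]}\le CB(v)$. To bound it, we convolve \eqref{eq:key} for $j=0$ with $K_{0,b}$ and integrate:
\[
\int_0^2K_{0,b}*e_0=\tilde p_0-p_0+(K_{0,b}*\tilde f_0*w)(2).
\]
The function $K_{0,b}*\tilde f_0$ is bounded, supported in $[0,2]$ and has integral $\tilde p_0\ge c$. The last term is thus $\tilde p_0\bar w+O(B(v))$, and \eqref{eq:data} gives $|\bar w|\le CB(v)$. So $\|w\|_{L^1[0,2]}\le CB(v)$. With \eqref{eq:late}, this yields $\|\tilde\mu_0*w\|_1\le CB(v)$. Since $v=\nu*\tilde\mu_0^{-1}*(\tilde\mu_0*w)$, we get $\|v\|_1\le CB(v)$.

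\textbf{Step 3} The atoms of $\tilde\mu_j*\nu^{-1}$ are $(\tilde f(j)\delta_0-\tilde f(j+1)\delta_1)/g(0)$, and its density is bounded. Applying $\Pi_b$ to $e_j$ and using \eqref{eq:data}, we get for $x\in(t+\Z)\cap[1,J-j)$
\[
|\tilde f(j)\Pi_bv(x)-\tilde f(j+1)\Pi_bv(x-1)|\le C(\Gamma(t)+\|v\|_1).
\]
For $x\in[1,2)$, this holds for all $j\le J-2$. By \ref{A3} and compactness, two of these linear forms have a determinant bounded away from $0$. This bounds $\Pi_bv(x)$ and $\Pi_bv(x-1)$. The inequality for $j=0$ then bounds $\Pi_bv(x+1),\Pi_bv(x+2),\dots$ in turn, which proves \eqref{eq:goal} for $v$.

\textbf{Step 4} We turn to $u$. Exchanging $\theta$ and $\tilde\theta$ in \eqref{eq:cross} gives $\tilde g*(f_0*u_j-f_j*u_0)=f_0*d_j-f_j*d_0$. Differentiating twice,
\[
S_j:=\mu_0*u_j-\mu_j*u_0=\tilde\nu^{-1}*(\mu_0*d_j'-\mu_j*d_0')\quad\text{on }[0,J-j].
\]
We bound $\Pi_bS_j$ with the second expression and \eqref{eq:data}, and $S_j-\Pi_bS_j$ with the first one and Lemma \ref{lem:app}. This gives $\|S_j\|_{L^1[0,J-j]}\le CB(u)$. By \eqref{eq:S}, $\|u_0\|_1\le CB(u)$. Since $u_j=\mu_0^{-1}*(S_j+\mu_j*u_0)$ on $[0,1]$ for all $j<J$, we get $\|u\|_1\le CB(u)$.

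Let $x$ be the fractional part of $t$. Evaluating $\Pi_bS_j$ at $x$ and $x+1$ gives
\begin{align*}
|f(0)\Pi_bu_j(x)-f(j)\Pi_bu_0(x)|&\le C(\Gamma(t)+\|u\|_1),\qquad j\le J-1,\\
|f(1)\Pi_bu_j(x)-f(j+1)\Pi_bu_0(x)|&\le C(\Gamma(t)+\|u\|_1),\qquad j\le J-2.
\end{align*}
By \ref{A3}, for some $j$ these two inequalities bound $\Pi_bu_0(x)$. The first one then bounds every $\Pi_bu_j(x)=\Pi_bu(j+x)$, which proves \eqref{eq:goal} for $u$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:point}]
For $t\in[0,J)$, let $\hat\theta$ be a measurable minimizer of $\tilde\theta\mapsto\Gamma_b(\Pm-P_{\tilde\theta})(t)$ on the compact set $\Theta(\alpha,\beta,L)$. Then $\Gamma_b(P_{\hat\theta}-P_\theta)(t)\le2\Gamma_b(\Pm-P_\theta)(t)$. Since $h_j\le C$ and $\int(K_{l,b}')^2\le Cb^{-3}$, the second moment of the latter is at most $C/(mb^3)$. By Proposition \ref{prop:stab} and \eqref{eq:haz},
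\begin{equation}\label{eq:pw}
\E(\hat k_D(t)-k_D(t))^2\le C\Big(b^{2\beta}+\frac1{mb^3}\Big),\qquad\E(\hat k_S(t)-k_S(t))^2\le C\Big(b^{2\alpha}+\frac1{mb^3}\Big).
\end{equation}
Taking $b\asymp m^{-1/(2\beta+3)}$ settles the case $t>0$, and the case $t=0$ when $\alpha\le\beta$.

Let now $\alpha>\beta$. On $[0,1)$, the density of $Y$ is $h_0=f*g$, and $h_0(x)\le Cx$. By Taylor's formula, $h_0(x)$ is, up to $O(x^{\beta+1})$, a polynomial of degree less than $2r$ whose linear coefficient is $k_S(0)k_D(0)$. Take $K\in C_c^\infty(0,1)$ with $\int y^iK(y)\dd y=\one_{\{i=1\}}$ for $0\le i<2r$, and let
\[
\hat H=\frac1{mb^2}\sum_{i=1}^mK(Y_i/b).
\]
As an estimator of $k_S(0)k_D(0)$, its bias is $O(b^\beta)$. Its variance is $O(1/(mb^2))$, because $h_0\le Cb$ on $[0,b]$. We take $b\asymp m^{-1/(2\beta+2)}$, and divide $\hat H$ by the estimator $\hat k_S(0)\ge c$ of \eqref{eq:pw}, computed with a bandwidth of order $m^{-1/(2\alpha+3)}$. The mean square error of the ratio is at most $C(m^{-2\beta/(2\beta+2)}+m^{-2\alpha/(2\alpha+3)})$.
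\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:freq}}

Here all functions are restricted to $[0,J-2]$, and $\|\cdot\|$ is the $L^2$ norm on this interval. We pool the inspection intervals contained in $[j,j+1)$, for $j=0,1$. Let
\[
F_j(x)=\sum_{i=0}^{n-1}f(j+i\Delta+x)\one_{[0,\Delta)}(x),\qquad\text{so that}\quad\int F_j=p_j.
\]
On $\{j\le I<j+1\}$, the variable $Y-I$ has the bounded sub-density $F_j*g$ on $[0,J-2]$. We now write $u_j=\tilde F_j-F_j$ and $d_j=\tilde F_j*\tilde g-F_j*g$. With $w=\nu^{-1}*v$ and $U_j=\int_0^\cdot u_j$, we have as in \eqref{eq:key}
\begin{equation}\label{eq:key2}
\nu^{-1}*d_j=U_j+\tilde F_j*w,\qquad U_j(x)=\tilde p_j-p_j\ \text{ for }x\ge\Delta.
\end{equation}
Let $\sn{\phi}_b=\sum_l\|K_{l,b}*\phi\|_{L^2([0,J-2],\ell_b)}$. For $\theta,\tilde\theta\in\Theta(\alpha,\beta,L)$, the argument of Step 1 above and Lemma \ref{lem:app} give
\begin{equation}\label{eq:tools}
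\|\Pi_b(\nu^{-1}*\phi)\|\le C\sn{\phi}_b,\qquad\|w-\Pi_bw\|\le C(b^\beta+\varepsilon_b\|w\|),\qquad\|v\|\asymp\|w\|.
\end{equation}

\textbf{Step 1} Let $b\ge2\Delta$. Since the $K_l$ are supported in $(0,1/2)$, $\Pi_b$ only uses the right half of each interval $[ib,(i+1)b)$. Hence $\Pi_bU_0=\tilde p_0-p_0$. For the same reason, the map $\phi\mapsto\Pi_b(\tilde F_0*\phi)$ acts separately on each polynomial piece of $\Pi_bw$. In the basis of rescaled monomials it is triangular, with diagonal $\tilde p_0$ and bounded entries. Thus $\|\Pi_bw\|\le C\|\Pi_b(\tilde F_0*\Pi_bw)\|$. With \eqref{eq:key2} and \eqref{eq:tools}, we obtain for small $b$
\begin{equation}\label{eq:coarse}
\|v\|\le C\big(\sn{d_0}_b+|\tilde p_0-p_0|+b^\beta\big).
\end{equation}

\textbf{Step 2} Let $\Delta/b$ be an integer. Let $\mathcal P$ be the space of $\Delta$-periodic functions, which is stable under $\Pi_b$, and $\Lambda=\Delta\sum_{i\ge0}\delta_{i\Delta}$. Differentiating \eqref{eq:key2} and convolving with $\Lambda$ gives
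\[
\nu^{-1}*\Lambda*d_j'=\Lambda*u_j+(\Lambda*\partial\tilde F_j)*w,\qquad\Lambda*u_j\in\mathcal P.
\]
Since $\Lambda*\delta_\Delta=\Lambda-\Delta\delta_0$ and $\tilde F_j(0)-\tilde F_j(\Delta^-)=\tilde p_j\tilde c_j$, we have
\[
\Lambda*\partial\tilde F_j=\Delta\tilde F_j(\Delta^-)\,\delta_0+\tilde p_j\tilde c_j\Lambda+\Lambda*\tilde F_j'.
\]
Here $\Delta\tilde F_j(\Delta^-)$ is a Riemann sum for $\tilde p_j$, and each value of $\Lambda*\tilde F_j'$ is a Riemann sum for $\int_j^{j+1}\tilde f'=-\tilde p_j\tilde c_j$. Let $M$ be $\Lambda$ minus the Lebesgue measure on $\R_+$. Then $\Lambda*\partial\tilde F_j=\tilde p_j(\delta_0+\tilde c_jM)+o(1)$ in total variation, where $o(1)$ refers to $n\to\infty$ and is uniform on $\Theta$.

Set $R=\sum_{j=0,1}\sn{\Lambda*d_j'}_b+b^\beta+o(1)\|w\|$. As $\Lambda$ commutes with $\Pi_b$, Lemma \ref{lem:app} and \eqref{eq:tools} show that $w$ and $M*w$ are within $CR$ of their images under $\Pi_b$. Therefore
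\[
\operatorname{dist}(w+\tilde c_jM*w,\mathcal P)\le CR,\qquad j=0,1.
\]
By \ref{A4}, both $w$ and $M*w$ are within $CR$ of $\mathcal P$. Take $W\in\mathcal P$ with $\|w-W\|\le CR$, and let $\bar W$ be its mean. Then $\operatorname{dist}(M*W,\mathcal P)\le CR$. For $y\in[0,\Delta)$,
\[
(M*W)(i\Delta+y)=i\Delta\,(W(y)-\bar W)+\Delta W(y)-\int_0^yW.
\]
The last two terms are periodic. So $\operatorname{dist}(M*W,\mathcal P)$ equals $\|W-\bar W\|$ times the standard deviation of the numbers $i\Delta\in[0,J-2)$, which is at least $1/4$ for $n\ge2$. Hence $\|w-\bar W\|\le CR$.

Convolving \eqref{eq:key2} for $j=0$ with $K_0$ and evaluating at $1$ gives $|\bar W|\le C(\sn{d_0}_1+|\tilde p_0-p_0|+R)$. Absorbing $o(1)\|w\|$, we obtain for $n\ge n_0$
\begin{equation}\label{eq:fine}
\|v\|\le C\Big(\sum_{j=0,1}\sn{\Lambda*d_j'}_b+\sn{d_0}_1+|\tilde p_0-p_0|+b^\beta\Big).
\end{equation}

\textbf{Step 3} Both \eqref{eq:coarse} and \eqref{eq:fine} have the form $\|v\|\le C(\mathcal N(P_{\tilde\theta}-P_\theta)+b^\beta)$. The seminorm $\mathcal N$ extends to signed measures, by moving the derivative onto $K_{l,b}$. A minimizer of $\mathcal N(\Pm-P_{\tilde\theta})$ on $\Theta(\alpha,\beta,L)$ has MISE at most $C(\E\,\mathcal N(\Pm-P_\theta)^2+b^{2\beta})$.

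For \eqref{eq:coarse}, the expectation is at most $C/(mb)$. Taking $b\asymp\max(2\Delta,m^{-1/(2\beta+1)})$ gives the bound $C(m^{-2\beta/(2\beta+1)}+\Delta^{2\beta})$.

For \eqref{eq:fine}, the translates which make up $\Lambda*K_{l,b}'$ have disjoint supports. So $\|\Lambda*K'_{l,b}\|^2\le C\Delta/b^3$, and the expectation is at most $C\Delta/(mb^3)$. Let $b_*=(\Delta/m)^{1/(2\beta+3)}$. If $b_*\le\Delta$, taking $b=\Delta/\lceil\Delta/b_*\rceil$ gives the bound $Cb_*^{2\beta}$.\qed

\section{Adaptive bandwidth choice}\label{sec:adapt}

\subsection{Presentation}

The preceding estimators use the regularity through the class on which the contrast is minimized. To remove this dependence, we keep all the pairs which fit the data at every bandwidth, and select the most regular one. This principle is due to Nemirovski, see \cite{Nem,GLM}.

Fix $p\in\{2,\infty\}$. Let $\mathcal B_m$ be the set of dyadic bandwidths in $[m^{-1/3},1/\log m]$, and
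\[
\sigma_2(b)=\frac1{\sqrt{mb^3}},\qquad\sigma_\infty(b)=\sqrt{\frac{\log m}{mb^3}}.
\]
Let $E_b(\phi)$ be the $L^p$ distance from $\phi$ to the range of $\Pi_b$. For a constant $\kappa$, define
\begin{align*}
\hat{\mathcal C}&=\big\{\tilde\theta\in\Theta:\ \|\Gamma_b(\Pm-P_{\tilde\theta})\|_p\le\kappa\sigma_p(b)\text{ for all }b\in\mathcal B_m\big\},\\
\Phi(\phi)&=\min_{b\in\mathcal B_m}\{E_b(\phi)+\sigma_p(b)\}.
\end{align*}
The estimator $\check k_S$ is the first component of a measurable minimizer of $\Phi(\tilde f)$ on the compact set $\hat{\mathcal C}$. The estimator $\check k_D$ is the second component of a measurable minimizer of $\Phi(\tilde g)$. If $\hat{\mathcal C}$ is empty, we use a fixed element of $\Theta$.

\subsection{Oracle inequality}

\begin{thm}[Adaptive estimation]\label{thm:oracle}
Suppose that \ref{A2} and \ref{A3} hold on $\Theta$. Let $\kappa$ be large enough, depending only on $J$, the kernels and $\sup_\Theta\|k_D\|_\infty$. Then, for $m$ large enough and all $\theta\in\Theta$,
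\[
\E\|\check k_S-k_S\|_p^2\le C\min_{b\in\mathcal B_m}\{E_b(f)^2+\sigma_p(b)^2\},\qquad\E\|\check k_D-k_D\|_p^2\le C\min_{b\in\mathcal B_m}\{E_b(g)^2+\sigma_p(b)^2\}.
\]
\end{thm}

On $\Theta(\alpha,\beta,L)$, we have $E_b(f)\le Cb^\alpha$ and $E_b(g)\le Cb^\beta$. This gives the upper bounds of Theorem \ref{thm:mise}.

\begin{proof}
\textbf{Step 1} We show that $\mathbb P(\theta\notin\hat{\mathcal C})\le C/m$. Fix $b\in\mathcal B_m$ and $Q=\Pm-P_\theta$. By Hoeffding's inequality, $|Q(I=0)|\le\sigma_2(b)$ with probability at least $1-2m^{-2}$. The other terms of $\|\Gamma_b(Q)\|_2$ are at most $C\|\eta_b\|_{L^2(\ell_b)}$.

For fixed $j,l$, view $\xi=K_{l,b}'(j+\cdot-Y)\one_{\{I=j\}}$ as an element of the Hilbert space $L^2([0,J-j],\ell_b)$. Its norm is at most $G=Cb^{-3/2}$. Moreover $\int|\xi|\dd\ell_b\le C/b$ and $\E|\xi(x)|\le C/b$. By the Cauchy--Schwarz inequality, $\E\langle a,\xi\rangle^2\le\varsigma^2=Cb^{-2}$ for every unit vector $a$. Talagrand's inequality \cite[Chapter 5]{Mas} states that the mean $\bar\xi$ of $m$ independent copies verifies, with probability at least $1-e^{-x}$,
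\[
\|\bar\xi-\E\xi\|\le2\E\|\bar\xi-\E\xi\|+C\varsigma\sqrt{x/m}+CGx/m.
\]
The expectation is at most $G/\sqrt m$. For $x=2\log m$, the right-hand side is at most $C\sigma_2(b)$, since $b\le1/\log m$.

For $p=\infty$, we also apply Bernstein's inequality at the $J/b+1$ points of the grid. The variables are bounded by $Cb^{-2}$ and have variance at most $Cb^{-3}$. So $\eta_b\le C\sigma_\infty(b)$ on the grid with probability at least $1-Cm^{-2}$. A union bound over $\mathcal B_m$ concludes.

\textbf{Step 2} Suppose that $\theta\in\hat{\mathcal C}$, and let $\tilde\theta$ be the minimizer which defines $\check k_D$. Then $\Phi(\tilde g)\le\Phi(g)$, and $\|\Gamma_b(P_{\tilde\theta}-P_\theta)\|_p\le2\kappa\sigma_p(b)$ for all $b\in\mathcal B_m$. Since $\|v-\Pi_bv\|_p\le CE_b(v)$, Proposition \ref{prop:stab} gives
\[
\|v\|_p\le C\big(E_b(\tilde g)+E_b(g)+\sigma_p(b)\big),\qquad b\in\mathcal B_m.
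\]
Take for $b$ the smaller of the two bandwidths which attain $\Phi(\tilde g)$ and $\Phi(g)$. The ranges of the $\Pi_b$ are nested, so $\|v\|_p\le C(\Phi(\tilde g)+\Phi(g))\le2C\Phi(g)$. We conclude with \eqref{eq:haz}. The event $\theta\notin\hat{\mathcal C}$ contributes at most $C/m\le C\Phi(g)^2$, as $\Theta$ is bounded. The proof for $\check k_S$ is the same.
\end{proof}

\section{Concluding remarks}

We have shown that the two hazard rates of the two-phase model can be recovered at a resolution finer than the inspection period, without knowing the law of the transition time between inspections. Two properties of the model make this possible: the transition rate changes with age, and the death rate is positive from the moment of transition. Exact death times are also essential. If deaths were only recorded at inspections, the observations would take finitely many values and could not determine the hazard rates. In an experiment such as that of \cite{TR}, monitoring deaths continuously would thus make the initial peak identifiable under \ref{A2}, without examining the phase more often.

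Our estimators serve to establish rates. They require the set $\Theta$ and a minimization over it, and we do not provide an efficient algorithm. The constants come from compactness and are not explicit. We also leave open the rates when \ref{A2} holds but \ref{A3} fails, and when a regularity is at most $1$. Natural extensions include irregular inspection times, loss to follow-up, and a death rate which depends on the age at transition.

\appendix
\section{Appendix}

\subsection{Verification of the assumptions}\label{app:ass}

\begin{proof}[Proof of Proposition \ref{prop:ass}]
\textbf{Location of the zeros.} We use an argument of P\'olya \cite{Pol}. Let $\psi=f'/f$, and let $\sigma+i\omega$ be a zero of $\Lap f_j$, so that $\omega\neq0$. With $\phi(x)=e^{-\sigma x}f(j+x)$,
\[
0=\omega\int_0^1\phi(x)\sin(\omega x)\dd x=\phi(1)(1-\cos\omega)-\int_0^1\phi'(x)(1-\cos\omega x)\dd x.
\]
So $\phi'\le0$ forces $\phi'\equiv0$. The same holds if $\phi'\ge0$, by considering $\phi(1-\cdot)$. Hence, on $[j,j+1]$, either $\psi\equiv\sigma$ or $\min\psi<\sigma<\max\psi$.

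\textbf{Concave and convex cases.} Here $\psi$ is monotone and not constant on $[j,j+2]$. It is then not constant on one of the two unit intervals. The real part of a common zero would be interior to the range of $\psi$ on that interval, hence outside its range on the other one. This is impossible, so \ref{A2} holds. Moreover, two averages of $\psi$ with positive weights, one on each interval, are always different. The weight $1$ gives \ref{A3}, and the weight $f$ gives \ref{A4} when $j=0$.

\textbf{Openness.} Assumption \ref{A3} is clearly open. Let $f$ verify \ref{A2} and \ref{A3}, and suppose that $f^n\to f$ in $C^1$, with common zeros $z_n$. Their real parts are bounded, by the first paragraph. A finite limit point would contradict \ref{A2}. If $|z_n|\to\infty$, then \eqref{eq:asym} and the convergence in $C^1$ give $f(j)-f(j+1)e^{-z_n}\to0$ for all $j\le J-2$. This contradicts \ref{A3}.

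\textbf{Density.} First perturb $f$ so that $f(1)^2\ne f(0)f(2)$. Then add $\epsilon e^{\sigma x}\phi_0(x)$ to $f_1$, where $0\ne\phi_0\in C_c^\infty(0,1)$. Choose $\sigma\in\R$ such that $\Lap\phi_0(z-\sigma)\ne0$ at each of the countably many zeros $z$ of $\Lap f_0$. Then \ref{A2} holds for all but countably many $\epsilon$.
\end{proof}

\subsection{Proofs of the lower bounds}

We use the following standard facts \cite[Theorems 2.2 and 2.5, Lemma 2.9]{Tsy}. The minimax squared error is at least $c\delta^2$ if two parameters at distance $\delta$ verify $m\chi^2\le C$. The same holds if $M+1\ge3$ parameters are at mutual distance at least $\delta$ and verify $m\chi^2\le(\log M)/10$ with respect to one of them. For $N\ge8$, there are at least $2^{N/8}+1$ words of $\{0,1\}^N$, including $0$, at mutual Hamming distance at least $N/8$.

Let $\theta$ be the smooth center of a ball contained in the class. Fix $\Psi\in C_c^\infty(-1/2,1/2)$ with $\Psi(0)=0$ and $\Psi'(0)=1$, and set
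\[
V^s_x=\epsilon b^{s+1}\Psi((\cdot-x)/b).
\]
The derivative of a sum of such bumps with disjoint supports has norm $\|\cdot\|_{(s)}$ of order $\epsilon$. For small $\epsilon$, all the perturbations below therefore stay in the class. By \eqref{eq:haz} and its converse, separation in $L^p$ can be checked on the densities.

The perturbations preserve the $p_j$. We have $h_j(x)\ge c\min(x,1)$. The probability of $\{I=j,Y=J\}$ is at least $cp_j$, and changes by at most $\int_0^{J-j}|d_j|$. Hence
\begin{equation}\label{eq:chi}
\chi^2(P_{\tilde\theta},P_\theta)\le C\sum_{j<J}\int_0^{J-j}\frac{d_j(x)^2}{\min(x,1)}\dd x.
\end{equation}

\begin{proof}[Lower bounds in Theorem \ref{thm:mise}]
Place $N\asymp1/b$ disjoint bumps $V^\beta_x$ in $(1/4,1)$, and let $V$ be the sum of some of them. Take $\tilde f=f$ and $\tilde g=g+V'$. Then $d_j=\mu_j*V$ vanishes on $[0,1/4]$, so $\chi^2\le C\|V\|_2^2$.

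For the MISE, index the sums by the words above and take $b=m^{-1/(2\beta+3)}$. The separation is $c\epsilon b^\beta$, and $m\chi^2\le C\epsilon^2mb^{2\beta+2}\le C\epsilon^2N$. For the uniform risk, use single bumps and $b=(\log m/m)^{1/(2\beta+3)}$. The separation is $\epsilon b^\beta$, and $m\chi^2\le C\epsilon^2\log N$.

For $k_S$, take $\tilde g=g$ and $\tilde f=f+V'$, with $\alpha$ in place of $\beta$. Then $d_0=\nu*V$, the other $d_j$ vanish, and the computation is the same.
\end{proof}

\begin{proof}[Lower bounds in Theorem \ref{thm:point}]
For $t>0$, take $v=(V^\beta_t)'$ and $u=0$. Then $|\tilde k_D(t)-k_D(t)|\ge\epsilon b^\beta$ and $\chi^2\le Cb^{2\beta+3}$, which gives the result. For $t=0$, the announced rate is the larger of the two bounds below.

\textbf{Perturbing one hazard rate.} Take $u=0$ and $v=V'$, with $V=V_0^\beta\one_{\R_+}$. Since $|V(x)|\le Cb^\beta x\one_{[0,b]}(x)$, we have
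\[
|d_j(x)|=|(\mu_j*V)(x)|\le C\big(|V(x)|+|V(x-1)|+b^{\beta+1}x\big).
\]
By \eqref{eq:chi}, $\chi^2\le Cb^{2\beta+2}$, while $k_D(0)$ changes by $\epsilon b^\beta$. This gives the bound $cm^{-2\beta/(2\beta+2)}$.

\textbf{Perturbing both.} Let $s=\max(\alpha,\beta)$ and
\[
V=g(0)V_0^s\one_{\R_+},\qquad v=V',\qquad u=-\sum_{j=0}^Jf(j)(V_j^s)'.
\]
On $[0,1]$, the primitive of $u_j$ is $U_j=-f(j)V_0^s-f(j+1)V_1^s$. It vanishes at $1$, so $\tilde p_j=p_j$ and $U_j=0$ beyond $1$. We have
\[
d_j=\mu_j*V+\nu*U_j+u_j*v.
\]
By Young's inequality, $\|d_j\|_2^2\le Cb^{2s+3}$. On $[0,1/2]$, the atoms of $\mu_j$ and $\nu$ contribute $f(j)V+g(0)U_j=0$. What remains there is at most $C(b^{s+1}+b^{2s})\min(x,b)\le Cb^{s+3/2}\sqrt x$. Thus $\chi^2\le Cb^{2s+3}$, while $k_D(0)$ changes by $\epsilon g(0)b^s$. This gives the bound $cm^{-2s/(2s+3)}$.
\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm:freq}]
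We keep $f$ fixed. The observation is a function of $(T,D)$, so $\chi^2\le C\|v\|_2^2$. The family used for Theorem \ref{thm:mise}, with $b=m^{-1/(2\beta+1)}$, gives the first term.

For the second term, we use nearly periodic perturbations. Let $n\ge4$, $b_*=(\Delta/m)^{1/(2\beta+3)}$, $N=8\lceil\Delta/b_*\rceil$ and $b=\Delta/N\asymp\min(\Delta,b_*)$. Take $\varphi\in C_c^\infty(1/4,1)$ equal to $1$ on $[1/2,3/4]$. For a word $\omega$, set
\[
V=\varphi\sum_{i\in\Z}\omega_{i\bmod N}V^\beta_{ib},\qquad v=V'.
\]
These perturbations have norm $\|\cdot\|_{(\beta)}$ of order $\epsilon$, and are separated by $c\epsilon b^\beta$ in $L^2[1/2,3/4]$. The sum is $\Delta$-periodic, so $|V(x)-V(x-\Delta)|\le C\epsilon\Delta b^{\beta+1}$. On $\{I=i\Delta\}$, the sub-density of $Y-I$ changes at $x$ by
\[
f(i\Delta)V(x)-f(i\Delta+\Delta)V(x-\Delta)+\int_0^\Delta f'(i\Delta+y)V(x-y)\dd y=O(\epsilon\Delta b^{\beta+1}).
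\]
This change vanishes for $x\le1/4$. For $x\ge1/4$ the sub-density is at least $c\Delta$, and so is the probability of $\{I=i\Delta,Y=J\}$. Summing over the $nJ$ intervals gives $\chi^2\le C\epsilon^2b^{2\beta+2}$. Since $mb^{2\beta+3}\le\Delta$, we get $m\chi^2\le C\epsilon^2N$, and the risk is at least $cb^{2\beta}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:flat}}

We make the transition slightly earlier and the second phase slightly longer. Let $f,g$ be the densities of $\theta^0$, extended smoothly beyond $J$. By flatness, $g$ is $C^\infty$ across $0$. Fix an integer $N$, and set
\[
b=m^{-1/N},\qquad\zeta=b^{\alpha+2},\qquad\tilde g=g(\cdot-\zeta),\qquad\phi_j(x)=f(j+\zeta+x)\one_{[-\zeta,0)}(x).
\]
For $0\le l<N$, take $G_l^+\in C_c^\infty(0,1)$ and $G_l^-\in C_c^\infty(-1,0)$ with $\int x^iG_l^\pm(x)\dd x=\one_{\{i=l\}}$ for $0\le i<N$. The functions
\[
\psi_j^\pm=\sum_{l<N}b^{-l-1}\Big(\int x^l\phi_j(x)\dd x\Big)G_l^\pm(\cdot/b)
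\]
have the same moments of order less than $N$ as $\phi_j$. Their $L^1$ norms are $O(\zeta)$, and their norms $\|\cdot\|_{(\alpha)}$ are $O(\zeta b^{-1-\alpha})=O(b)$. Define $\tilde f$ by
\[
\tilde f_j=f(j+\zeta+\cdot)\one_{[0,1)}+\psi_j^+-\psi_{j+1}^-(\cdot-1).
\]
For large $m$, the corresponding pair $\tilde\theta$ belongs to $\mathcal U$. Moreover,
\[
\tilde f_j-f_j(\cdot+\zeta)=(\psi_j^+-\phi_j)+(\phi_{j+1}-\psi_{j+1}^-)(\cdot-1).
\]
Each of the two terms has $N$ vanishing moments and is supported in an interval of length $2b$. Hence $\tilde p_j=p_j$. Since $h_j=f_j(\cdot+\zeta)*\tilde g$, Taylor's formula for $\tilde g$ gives $\|d_j\|_\infty\le C\zeta b^N=o(1/m)$. The total variation distance between the laws of the two samples therefore tends to $0$. On the other hand, $\|\tilde g-g\|_2\ge c\zeta$. The minimax MISE is thus at least $cm^{-2(\alpha+2)/N}$, and $N$ is arbitrary.\qed

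\end{document}
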